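\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}
\newtheorem{Lem}{\underline{Lemma}}
\newtheorem{Prop}{\underline{Proposition}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{How Many Residuals Must a Cost Function Combine to Estimate a Multidimensional Multilayer Perceptron Efficiently?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a multilayer perceptron (MLP) with $d$ outputs, minimizing the determinant of the empirical error covariance matrix is as efficient as generalized least squares. This determinant is an average of a function of $d$ residuals, and we ask whether fewer residuals suffice. We study averages of a fixed smooth function of $m$ residuals, without auxiliary parameters, minimized near the true weights of a regular MLP. Among the costs valid for every conditionally centered noise, the best efficiency guaranteed for all such MLPs and all noise covariances with spectrum in $[1,\kappa]$ is exactly $\tanh^2\big(m\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)$ if $m<d$, and it jumps to $1$ at $m=d$. If only Gaussian noise is considered, full efficiency for all covariances still requires $m\ge d$. However, for Gaussian noise with a known lower bound on its covariance, three residuals come arbitrarily close to full efficiency in every dimension. Two residuals do not when $d\ge3$.
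\end{abstract}

\section{Introduction}
We observe $n$ independent copies $(Y_t,Z_t)$ of a pair $(Y,Z)$, with $Y\in\mathbb R^d$ and
\[
Y=F_{W^0}(Z)+\varepsilon ,
\]
where
\begin{itemize}
\item $F_W(z)=b_0+\sum_{j=1}^k b_j\phi_j(z)$, with $\phi_j(z)=\tanh(w_{j0}+w_j^Tz)$, is an MLP with $k\ge1$ hidden units. The parameter $W$ collects the output weights $b_j\in\mathbb R^d$ and the hidden weights $(w_{j0},w_j)$.
\item $Z$ is bounded and the MLP is regular (see Fukumizu \cite{Fuk}). This means that, at $W^0$, the vectors $b_1,\dots,b_k$ are non-zero, and that the constant $1$, the $\phi_j$ and the derivatives of each $\phi_j$ with respect to its own weights are linearly independent in $L^2$ of the law of $Z$.
\item $\varepsilon$ is independent of $Z$ and centered. It has moments of all orders and an unknown invertible covariance matrix $\Gamma$.
\end{itemize}
Below, ``an MLP'' means an architecture, a value $W^0$ and a law of $Z$ satisfying these conditions.

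Write $e_t=Y_t-F_W(Z_t)$ for the residuals and $\dot F$ for the Jacobian of $W\mapsto F_W(Z)$ at $W^0$. If $\Gamma$ were known, one would minimize the generalized least squares (GLS) cost $\frac1n\sum_te_t^T\Gamma^{-1}e_t$. The resulting asymptotic covariance is $I_0^{-1}$, where $I_0=E(\dot F^T\Gamma^{-1}\dot F)$. Rynkiewicz \cite{R1,R2} shows that the same covariance is reached without knowing $\Gamma$ by minimizing
\[
U_n(W)=\log\det\Big(\frac1n\sum_{t=1}^ne_te_t^T\Big),
\]
a criterion which goes back to Box and Draper \cite{BD}.

Unlike the mean square error, $U_n$ is not a sum over the observations. By the Cauchy--Binet formula, however,
\[
\exp U_n(W)=n^{-d}\sum_{t_1<\dots<t_d}\det(e_{t_1},\dots,e_{t_d})^2 .
\]
So the efficient cost combines the residuals $d$ at a time, whereas the mean square error takes them one at a time. Is the number $d$ necessary, and what can be achieved in between?

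We call \emph{cost of order $m$} a function
\[
V_n(W)=\binom nm^{-1}\sum_{t_1<\dots<t_m}h(e_{t_1},\dots,e_{t_m}),
\]
where the kernel $h$ is symmetric, $C^\infty$ and independent of $n$, and where $h$ and each of its derivatives grow at most polynomially. Such a cost has unbiased stochastic gradients computed from $m$ observations. Like $U_n$, it is a function of the weights alone. This restriction matters, since the Gaussian likelihood, which carries $\Gamma$ as an auxiliary parameter, is a sum over single observations.

We say that $V_n$ is a \emph{regression cost} if
\begin{equation}\label{R}
E\big(\nabla_1h(\varepsilon_1,\dots,\varepsilon_m)\mid Z_1\big)=0
\end{equation}
for all i.i.d.\ pairs $(Z_i,\varepsilon_i)$ such that $E(\varepsilon_i\mid Z_i)=0$ and $\varepsilon_i$ has all its moments. Here $\nabla_i$ is the gradient in the $i$-th argument. Condition (\ref{R}) says that the expected cost is stationary at the true regression function, even when the law of the noise depends on the input. It holds when $h$ is, in each argument, a quadratic form plus a constant. Hence the mean square error, the GLS cost and $\exp U_n$ are regression costs, up to normalization.

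We measure a cost by the asymptotic efficiency, relative to GLS, of its local minimizer near $W^0$. The efficiency is defined in Section 2, and is taken to be zero when $W^0$ is not a non-degenerate local minimum of the expected cost. We obtain the following answers.
\begin{itemize}
\item For regression costs of order $m$, the best efficiency guaranteed for all MLPs and all $\Gamma$ with spectrum in $[1,\kappa]$ is $1-T_m(\frac{\kappa+1}{\kappa-1})^{-2}$ if $m<d$, where $T_m$ is the Chebyshev polynomial. It is $1$ if $m\ge d$ (Proposition \ref{Pcheb}).
\item For Gaussian noise and any given MLP, every cost of order $m<d$ is inefficient for almost every $\Gamma$, and its efficiency has infimum zero over all $\Gamma$ (Proposition \ref{Pexact}). If a cost of order $d$ is efficient for all MLPs and all Gaussian noises, its expectation under these noises is an affine function of $\det\Gamma$ (Proposition \ref{Puniq}).
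\item For Gaussian noise with $\Gamma\succeq I_d$, costs of order $3$ which need not satisfy (\ref{R}) come uniformly and arbitrarily close to efficiency $1$ (Proposition \ref{P3}). If $d\ge3$, costs of order $2$ cannot do so for all MLPs on any open set of covariances (Proposition \ref{P2}).
\end{itemize}

For $m=1$ the first value is $4\kappa/(1+\kappa)^2$, the classical Kantorovich bound for ordinary least squares (see Bloomfield and Watson \cite{BW} and Knott \cite{Kn}). Single-observation costs valid for a conditional mean are described by Gouri\'eroux, Monfort and Trognon \cite{GMT}. Dimitriadis, Fissler and Ziegel \cite{DFZ} show that single-observation costs can miss the efficiency bound for multivariate functionals such as pairs of quantiles. Costs of order $2$ have been used to train MLPs by Erdogmus and Principe \cite{EP}. The number of observations needed to estimate a functional without bias is studied by Halmos \cite{Hal}, and the number needed to identify it by a loss is studied in \cite{CFMW,FMMW}. In our problem one observation already identifies the weights, and the additional ones buy efficiency. We know of no earlier determination of this trade-off.

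The proof of the first result borrows two ideas. The extremal spectrum is the one which makes the error bound of the conjugate gradient method sharp (Greenbaum \cite{Gr}). The encoding of a parity in a tridiagonal matrix comes from quantum query complexity, where Berry et al.\ \cite{BACS} introduced it and Montanaro and Shao \cite{MS} linked it to polynomial approximation.

\section{The first and second derivatives of $W\longmapsto V_n(W)$}
Let $\varepsilon_1,\dots,\varepsilon_m$ be independent copies of the noise. We use the notation
\[
\rho(x)=E\,h(x,\varepsilon_2,\dots,\varepsilon_m),\qquad \psi=\nabla\rho,\qquad
\chi(x)=E\,\nabla_2h(x,\varepsilon_2,\dots,\varepsilon_m),
\]
\[
M=E\,\nabla^2\rho(\varepsilon),\qquad C=E\,\psi(\varepsilon)\psi(\varepsilon)^T,\qquad
N=E\,\nabla_1\nabla_2^Th(\varepsilon_1,\dots,\varepsilon_m),
\]
with $\chi=0$ and $N=0$ if $m=1$. The symbol $\preceq$ denotes the usual order on symmetric matrices.

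\subsection{General costs}
Put $\bar F=E\dot F$ and
\[
S=\dot F^T\psi(\varepsilon)+(m-1)\bar F^T\chi(\varepsilon),\qquad J=E(SS^T),\qquad
H=E(\dot F^TM\dot F)+(m-1)\bar F^TN\bar F .
\]
The gradient of $V_n$ at $W^0$ is a $U$-statistic with kernel $-\sum_i\dot F(Z_i)^T\nabla_ih$. The conditional expectation of this kernel given one observation is $-S$. Its mean is $-m\bar F^TE\psi(\varepsilon)$ and, because of the weight $b_0$, it vanishes if and only if $E\psi(\varepsilon)=0$. In that case the second derivatives of $F_W$ do not contribute to the expected Hessian at $W^0$, which equals $mH$.

\begin{Lem}\label{Lclt}
Assume that $E\psi(\varepsilon)=0$ and $H\succ0$. There is a closed ball centered at $W^0$ on which, almost surely for $n$ large, $V_n$ has a unique minimizer $\hat W_n$, and
\[
\sqrt n(\hat W_n-W^0)\stackrel{Law}{\longrightarrow}{\cal N}(0,H^{-1}JH^{-1}).
\]
\end{Lem}
\paragraph{proof}
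By the strong law for $U$-statistics, $\nabla V_n(W^0)\to0$ and $\nabla^2V_n(W^0)\to mH$ almost surely. On a ball, the third derivatives of $V_n$ are bounded by a $U$-statistic with an integrable kernel. So on a small fixed ball $V_n$ is eventually strongly convex, with a fixed modulus, and $\|\hat W_n-W^0\|=O(\|\nabla V_n(W^0)\|)$. Hoeffding's theorem \cite{Hoe} gives $\sqrt n\,\nabla V_n(W^0)\to{\cal N}(0,m^2J)$ in law. A Taylor expansion of $\nabla V_n(\hat W_n)=0$ concludes. $\blacksquare$

\medskip
Under the assumptions of Lemma \ref{Lclt}, the \emph{efficiency} $\eff(h)$ is the largest $\eta\in[0,1]$ such that
\[
\eta\,H^{-1}JH^{-1}\preceq I_0^{-1}.
\]
If these assumptions fail, we set $\eff(h)=0$. The efficiency depends on the MLP and on the law of the noise. We bound it from below with the following form of the Kantorovich inequality.

\begin{Lem}\label{Lkant}
Assume that $\chi\equiv0$, that $\psi(x)=Mx$, and that the eigenvalues of $\Gamma M$ lie in $[c(1-\delta),c(1+\delta)]$ with $c>0$ and $0\le\delta<1$. Then $\eff(h)\ge1-\delta^2$ for every MLP.
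\end{Lem}
\paragraph{proof}
We may take $c=1$. Put $\eta=1-\delta^2$. As $\chi\equiv0$ implies $N=0$, we have $H=E(\dot F^TM\dot F)\succ0$ and $J=E(\dot F^TM\Gamma M\dot F)$. The inequality $(\Gamma^{1/2}M\Gamma^{1/2}-I_d)^2\preceq\delta^2I_d$ reads $M\Gamma M\preceq2M-\eta\Gamma^{-1}$. Hence
\[
J\preceq2H-\eta I_0\preceq\eta^{-1}HI_0^{-1}H,
\]
where the last step is $(H-\eta I_0)I_0^{-1}(H-\eta I_0)\succeq0$. $\blacksquare$

\medskip
To bound the efficiency from above, we look only at the hidden weights, which we number $a=1,\dots,p$. If the weight $a$ belongs to the unit $j$, put $\beta_a=b_j$. Let $\gamma_a(Z)$ be the derivative of $\phi_j$ with respect to this weight, minus its $L^2$ projection on the span of $1,\phi_1,\dots,\phi_k$. By regularity, the Gram matrix $K=(E\gamma_a\gamma_{a'})$ is invertible. Let $G$ be the $d\times p$ matrix with columns $\gamma_a(Z)\beta_a$.

A linear change of parameters which leaves the hidden weights unchanged turns $\dot F$ into $(I_d,\phi_1I_d,\dots,\phi_kI_d,G)$. The $\gamma_a$ are orthogonal to $1$ and to the $\phi_j$, and $\varepsilon$ is independent of $Z$. So $H$, $J$ and $I_0$ become block diagonal, with last blocks
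\[
H_*=E(G^TMG),\qquad J_*=E(G^TCG),\qquad I_*=E(G^T\Gamma^{-1}G).
\]
Therefore $\eff(h)=\eta>0$ implies
\begin{equation}\label{block}
H_*\succ0\qquad\mbox{and}\qquad \eta\,H_*^{-1}J_*H_*^{-1}\preceq I_*^{-1}.
\end{equation}

\subsection{Regression costs}
Condition (\ref{R}) forces the expected cost to be a polynomial in the covariance matrix.

\begin{Lem}\label{Lpoly}
For a regression cost of order $m$, there is a polynomial $g$ of degree at most $m$ on the symmetric matrices with the following property. For every centered noise with all its moments and with covariance $\Gamma\succeq0$,
\[
E\,h(\varepsilon_1,\dots,\varepsilon_m)=g(\Gamma),\qquad \psi(x)=Mx,\qquad M=\tfrac2m\nabla g(\Gamma),
\]
where the symmetric matrix $\nabla g$ is defined by $dg=\tr(\nabla g\,d\Gamma)$.
\end{Lem}
\paragraph{proof}
We indicate the law of the noise by a subscript. Let $P$ and $Q$ be centered laws with all their moments, and let $P_s=(1-s)P+sQ$. Apply (\ref{R}) to a noise whose conditional law is $Q$ on an input event of probability $s>0$, and $P$ elsewhere. This gives $\int\psi_{P_s}dQ=0$. The left side is a polynomial in $s$, so $\int\psi_PdQ=0$.

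Take for $Q$ successively $\delta_0$, $\frac12(\delta_x+\delta_{-x})$ and $\frac13(\delta_x+\delta_y+\delta_{-x-y})$. We find that the continuous map $\psi_P$ is additive, hence linear. Thus $\rho_P(x)=\rho_P(0)+\frac12x^TM_Px$, and
\begin{equation}\label{path}
\frac d{ds}E_{P_s}h=m\int\rho_{P_s}\,d(Q-P)=\frac m2\tr\big(M_{P_s}(\Gamma_Q-\Gamma_P)\big).
\end{equation}
So $E_Ph$ is a function $g$ of $\Gamma_P$ only. Computing it with Gaussian laws shows that $g$ is continuous.

Every positive definite matrix is interior to a simplex of positive definite matrices. Mixing laws attached to the vertices shows that $g$ is a polynomial of degree at most $m$ on this simplex. By connectedness and continuity, it is the same polynomial on the whole cone. Finally, (\ref{path}) at $s=0$, with $\Gamma_Q$ arbitrary, identifies $M_P$. $\blacksquare$

\subsection{Gaussian noise}
Now let $h$ be any kernel, let $\varepsilon\sim{\cal N}(0,\Gamma)$, and write again $g(\Gamma)=Eh$. The expectation of a polynomially bounded function of $\varepsilon_1,\dots,\varepsilon_r$ is real analytic in $\Gamma\succ0$. If the function is continuous, this expectation is also continuous on $\Gamma\succeq0$.

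Put $\partial_{ij}=\frac{1+\delta_{ij}}2\,\partial/\partial\Gamma_{ij}$. For $f$ smooth with polynomially bounded derivatives, the heat equation for the Gaussian density gives
\begin{equation}\label{heat}
\partial_{ij}\,Ef(\varepsilon_1,\dots,\varepsilon_r)=E\Big[\Big(\frac12\sum_{l=1}^r\nabla_l\nabla_l^T\Big)_{ij}f\Big].
\end{equation}
In particular $\nabla g=\frac m2M$. For $r\le d$, let $\Delta_r$ be the differential operator $\det(\partial_{ij})_{1\le i,j\le r}$. The operator matrix in (\ref{heat}) has commuting entries and is a sum of $r$ terms of rank one, so its minors of size $r+1$ vanish. Hence, for $r<d$,
\begin{equation}\label{minor}
\Delta_{r+1}\,Ef(\varepsilon_1,\dots,\varepsilon_r)=0 .
\end{equation}
We shall compare this with the symmetric Cayley identity (see Caracciolo, Sokal and Sportiello \cite{CSS}):
\begin{equation}\label{cayley}
\Delta_r(\det\Gamma)^s=s\Big(s+\frac12\Big)\cdots\Big(s+\frac{r-1}2\Big)(\det\Gamma)^{s-1}\det\Gamma_{[r]} .
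\end{equation}
Here $\Gamma_{[r]}$ is $\Gamma$ without its first $r$ rows and columns, and $\det\Gamma_{[d]}=1$.

Gaussian integration by parts gives $E\big(\psi(\varepsilon)\varepsilon^T\big)\Gamma^{-1}=M$. By the Cauchy--Schwarz inequality, whenever $b^TMb>0$,
\begin{equation}\label{etab}
\eta_b:=\frac{(b^TMb)^2}{(b^TCb)\,(b^T\Gamma^{-1}b)}\le1,
\end{equation}
with equality if and only if the function $b^T\psi(x)$ is a multiple of $b^T\Gamma^{-1}x$.

\begin{Lem}\label{Lscalar}
Let the noise be Gaussian, let $\eff(h)=\eta>0$, and put $b=b_1$. Then $b^TMb>0$, and
\begin{enumerate}
\item $\eta_b\ge c\,\eta^p$, where $c>0$ depends only on the MLP;
\item if $\eta=1$, then $\eta_b=1$;
\item if $k=1$, then $\eta_b\ge\eta$.
\end{enumerate}
\end{Lem}
\paragraph{proof}
The entries of $H_*$ are $K_{aa'}\beta_a^TM\beta_{a'}$, so all the $\beta_a^TM\beta_a$ are positive. The matrices $J_*$ and $I_*$ are likewise entrywise products $K\circ A$, with $A\succeq0$. We bound their determinants by Oppenheim's inequality $\det(K\circ A)\ge\det K\prod_aA_{aa}$, and we use Hadamard's inequality $\det H_*\le\prod_a(H_*)_{aa}$ (see \cite{HJ} for both). With (\ref{block}), this gives
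\[
\eta^p\le\frac{(\det H_*)^2}{\det J_*\det I_*}\le\Big(\frac{\prod_aK_{aa}}{\det K}\Big)^2\prod_a\eta_{\beta_a}.
\]
Since every $\eta_{\beta_a}\le1$, the first point follows.

The vector $\zeta=G^T\psi(\varepsilon)-H_*I_*^{-1}G^T\Gamma^{-1}\varepsilon$ satisfies $E(\zeta\zeta^T)=J_*-H_*I_*^{-1}H_*$. If $\eta=1$, then $\zeta=0$ almost surely by (\ref{block}). Take a weight $a$ of the first unit. For almost every value of $\varepsilon$, the coordinate $\zeta_a$ is a null combination of the linearly independent functions $\gamma_{a'}$. The coefficient of $\gamma_a$ shows that $b^T\psi(\varepsilon)=(H_*I_*^{-1})_{aa}\,b^T\Gamma^{-1}\varepsilon$, which is the second point.

If $k=1$, the three blocks are multiples of $K$, and (\ref{block}) is the third point. $\blacksquare$

\section{Asymptotic efficiency of regression costs}
Fix $\kappa>1$ and $m\ge1$, and put
\[
\tau(x)=T_m\Big(\frac{\kappa+1-2x}{\kappa-1}\Big),\qquad
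\omega=\tau(0)=\cosh\Big(m\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big).
\]
The least favorable covariances are built from the following matrix.

\begin{Lem}\label{Ljac}
There are $\theta>0$ and a symmetric tridiagonal matrix $A=(A_{ij})_{0\le i,j\le m}$, with spectrum in $[1,\kappa]$, such that
\[
(A^{-1})_{00}=(A^{-1})_{mm}=\theta,\qquad (A^{-1})_{0m}=\theta/\omega .
\]
\end{Lem}
\paragraph{proof}
Let $1=x_0<\dots<x_m=\kappa$ be the points where $\tau(x_i)=(-1)^i$, and let $\ell_i=\prod_{j\ne i}x_j/(x_j-x_i)$. The sign of $\ell_i$ is $(-1)^i$. Lagrange's formula gives $f(0)=\sum_i\ell_if(x_i)$ for every polynomial $f$ of degree at most $m$. Hence
\[
\sum_i\ell_i=1,\qquad\sum_i|\ell_i|=\omega,\qquad\sum_i\ell_ix_i^j=0\quad(1\le j\le m).
\]
Put $X=\diag(x_0,\dots,x_m)$, $u_i=(x_i|\ell_i|)^{1/2}$ and $v_i=(-1)^iu_i$. Then $\|u\|=\|v\|$ and
\[
v^TX^{-1}u=1,\qquad u^TX^{-1}u=v^TX^{-1}v=\omega,\qquad v^TX^ju=0\quad(0\le j<m).
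\]
The vectors $u,Xu,\dots,X^mu$ form a basis, since the $x_i$ are distinct and the $u_i$ are non-zero. Orthonormalize them in this order. The first vector obtained is $u/\|u\|$ and, after a possible change of sign, the last is $v/\|v\|$. In this basis the matrix $A$ of $X$ is symmetric and vanishes below its first subdiagonal, so it is tridiagonal. It has the required properties with $\theta=\omega/\|u\|^2$. $\blacksquare$

\begin{Prop}\label{Pcheb}\mbox{}
\begin{enumerate}
\item There is a regression cost of order $m$ such that $\eff(h)\ge1-\omega^{-2}$ for every MLP and every noise with $I_d\preceq\Gamma\preceq\kappa I_d$.
\item Fix an MLP whose vectors $b_1,\dots,b_k$ span a space of dimension $q$, with $q(m+1)\le d$. For every regression cost of order $m$, there is a matrix $I_d\preceq\Gamma\preceq\kappa I_d$ such that $\eff(h)\le1-\omega^{-2}$ for every noise with covariance $\Gamma$.
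\item Let the maximum be over the regression costs of order $m$, and the infimum over all MLPs and all noises with $I_d\preceq\Gamma\preceq\kappa I_d$. Then
\[
\max_h\ \inf\ \eff(h)=
\begin{cases}
\tanh^2\Big(m\log\dfrac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)&\mbox{if }m<d,\\[2mm]
1&\mbox{if }m\ge d.
\end{cases}
\]
\end{enumerate}
\end{Prop}
\paragraph{proof}
\emph{First point.} Define the polynomial $f(x)=\sum_{j=1}^mf_jx^j$ by $xf'(x)=1-\tau(x)/\omega$. Let $h$ be the symmetrization of
\begin{equation}\label{chebcost}
\sum_{j=1}^mf_j\tr\big(e_1e_1^Te_2e_2^T\cdots e_je_j^T\big).
\end{equation}
In each argument, $h$ is a quadratic form plus a constant. So (\ref{R}) holds and $\chi\equiv0$. We have $g(\Gamma)=\tr f(\Gamma)$, and Lemma \ref{Lpoly} gives $\Gamma M=\frac2m(I_d-\tau(\Gamma)/\omega)$. Since $|\tau|\le1$ on $[1,\kappa]$, Lemma \ref{Lkant} applies with $\delta=1/\omega$.

\emph{Second point.} For $\sigma\in\{-1,1\}^m$, put $\pi_\sigma=\sigma_1\cdots\sigma_m$. Let $A_\sigma$ be the matrix of Lemma \ref{Ljac} with its entries $(i-1,i)$ and $(i,i-1)$ multiplied by $\sigma_i$. It is the conjugate of $A$ by $\diag(1,\sigma_1,\sigma_1\sigma_2,\dots,\pi_\sigma)$. So it has the same spectrum as $A$, and
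\begin{equation}\label{corner}
(A_\sigma^{-1})_{00}=(A_\sigma^{-1})_{mm}=\theta,\qquad(A_\sigma^{-1})_{0m}=\pi_\sigma\theta/\omega .
\end{equation}
Let $L_0$ be the span of $b_1,\dots,b_k$. Choose subspaces $L_1,\dots,L_m$ of $\mathbb R^d$, each identified isometrically with $L_0$, such that $L_0,\dots,L_m$ are mutually orthogonal. Let $\Gamma_\sigma$ be $A_\sigma\otimes I_q$ on $L_0\oplus\dots\oplus L_m$ and the identity on the orthogonal complement. Its spectrum lies in $[1,\kappa]$.

Property (\ref{block}) is preserved when $G$ is multiplied on the right by a constant invertible matrix, so we may assume $E(G^TG)=I_p$. The columns of $G$ lie in $L_0$, hence $I_*=\theta I_p$ for every $\Gamma_\sigma$. Let $G'$ be the copy of $G$ in $L_m$.

By Lemma \ref{Lpoly}, every noise with covariance $\Gamma_\sigma$ has $M=M_\sigma:=\frac2m\nabla g(\Gamma_\sigma)$ and $C=M_\sigma\Gamma_\sigma M_\sigma$. As $\Gamma_\sigma$ is affine in $\sigma$, the matrix $M_\sigma$ is a polynomial in $\sigma$ of degree at most $m-1$. Each of its monomials omits some $\sigma_i$, and so
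\[
\sum_\sigma\pi_\sigma M_\sigma=0 .
\]
We can therefore fix $\sigma$ such that $\pi_\sigma\tr E(G'^TM_\sigma G)\le0$.

Suppose that $\eff(h)=\eta>0$ for a noise with covariance $\Gamma_\sigma$. Compute the last trace in an orthonormal basis of eigenvectors of $H_*\succ0$. We find a unit eigenvector $c$, with eigenvalue $\lambda>0$, such that $\pi_\sigma c^TE(G'^TM_\sigma G)c\le0$. Consider the random vectors
\[
x=\lambda^{-1}M_\sigma Gc,\qquad y=Gc-\pi_\sigma\omega^{-1}G'c .
\]
The choice of $c$ gives $E(x^Ty)\ge1$. From (\ref{block}) and (\ref{corner}) we get
\[
E(x^T\Gamma_\sigma x)=c^TH_*^{-1}J_*H_*^{-1}c\le\frac1{\eta\theta},\qquad
E(y^T\Gamma_\sigma^{-1}y)=\theta\Big(1-\frac2{\omega^2}+\frac1{\omega^2}\Big).
\]
The Cauchy--Schwarz inequality now yields $1\le(1-\omega^{-2})/\eta$.

\emph{Third point.} If $m<d$, combine the first point with the second, applied to an MLP with one hidden unit. If $m=d$, take $h=\det(e_1,\dots,e_d)^2$. Expanding the two determinants gives the classical formula $g(\Gamma)=d!\det\Gamma$ (see \cite{vdV}). So $M$ is a positive multiple of $\Gamma^{-1}$, and Lemma \ref{Lkant} applies with $\delta=0$; this case is the result of \cite{R1}. If $m>d$, the same cost is obtained by averaging this kernel over the subsets of size $d$ of the $m$ arguments. $\blacksquare$

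\medskip
Thus the smallest order of a regression cost which guarantees an efficiency $\eta\in(0,1)$ in the sense of the third point is
\[
\min\left(d,\ \left\lceil\operatorname{artanh}\sqrt\eta\Big/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\right\rceil\right).
\]
The second term grows like $\frac12\sqrt\kappa\operatorname{artanh}\sqrt\eta$. For instance, if $\kappa=100$ and $d>10$, the best guaranteed efficiencies at orders $1$, $5$ and $10$ are about $4\%$, $58\%$ and $93\%$.

We remark that the expectation of the cost (\ref{chebcost}) at any $W$ is $\tr f\big(\Gamma+E(\delta_W\delta_W^T)\big)$, where $\delta_W=F_W(Z)-F_{W^0}(Z)$. For odd $m$ we have $f'>0$ on $(0,\infty)$, so the true regression function is then the only global minimizer of the expected cost.

\section{Asymptotic efficiency for Gaussian noise}
In this section the noise is Gaussian, and the costs need not satisfy (\ref{R}). Their expectation $g$ need no longer be a polynomial.

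\subsection{Exact efficiency}
Even a kernel designed for one known MLP needs $d$ arguments.

\begin{Prop}\label{Pexact}
Fix an MLP and a cost of order $m<d$. For Gaussian noise, $\eff(h)<1$ for Lebesgue almost every $\Gamma\succ0$, and $\inf_{\Gamma\succ0}\eff(h)=0$.
\end{Prop}
\paragraph{proof}
Put $b=b_1$. The quantities $b^TMb$ and $b^TCb$ are expectations of fixed continuous, polynomially bounded functions of $m$ and $2m-1$ noise vectors. So they are analytic on $\Gamma\succ0$ and continuous on $\Gamma\succeq0$.

Suppose that one of the two conclusions fails. Then $b^TMb>0$ for some $\Gamma$, and there is a constant $c$ such that
\begin{equation}\label{bounded}
(b^TCb)\,(b^T\Gamma^{-1}b)\le c\,(b^TMb)^2\qquad\mbox{for all }\Gamma\succ0 .
\end{equation}
Indeed, if the infimum is positive, this is the first point of Lemma \ref{Lscalar}. If $\eff(h)=1$ on a set which is not negligible, the second point of that lemma gives equality with $c=1$ on this set, hence everywhere by analyticity.

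Let $L$ be a hyperplane of $\mathbb R^d$ through $0$ which does not contain $b$, and let $\Gamma\succeq0$ have range $L$. Apply (\ref{bounded}) to $\Gamma+sI_d$ and let $s\downarrow0$. Since $b^T(\Gamma+sI_d)^{-1}b\to\infty$, we get $b^TCb=0$ at $\Gamma$. Writing $v=b^T\nabla_1h$, this means, by continuity in $x$, that
\begin{equation}\label{null}
E\,v(x,\varepsilon_2,\dots,\varepsilon_m)=0\qquad\mbox{for all }x\in L\mbox{ and all }\Gamma\mbox{ with range }L.
\end{equation}

Arrange the last $m-1$ arguments as the columns of a matrix $X$. Let $\bar v(x,X)$ be the average of $v(x,XO)$ over the orthogonal matrices $O$ of size $m-1$ (if $m=1$, let $\bar v=v$). The function $\bar v$ is continuous, depends on $X$ only through $XX^T$, and has the same Gaussian expectations in $X$ as $v$.

When $\Gamma$ runs over the covariances with range $L$, the laws of $X$ form an exponential family on $L^{m-1}$. Its natural statistic is $XX^T$ and its parameter set is open, so this statistic is complete (\cite{LR}, Theorem 4.3.1). By (\ref{null}), for each $x\in L$ the function $\bar v(x,\cdot)$ vanishes almost everywhere on $L^{m-1}$. By continuity, $\bar v=0$ on $L^m$.

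Since $m<d$, almost every $m$-tuple of vectors spans a space which does not contain $b$, and therefore lies in such a hyperplane $L$. So $\bar v\equiv0$. It follows that $b^T\psi\equiv0$ and $b^TMb=0$ for every $\Gamma$, a contradiction. $\blacksquare$

\medskip
At order $d$, efficiency singles out the determinant.

\begin{Prop}\label{Puniq}
Let a cost of order $d$ have efficiency $1$ for every Gaussian noise and every MLP with one hidden unit. Then $g(\Gamma)=c_0+c_1\det\Gamma$ with $c_1>0$. If moreover it is a regression cost and $h$ is even in each argument, then
\[
h(e_1,\dots,e_d)=c_0+\frac{c_1}{d!}\det(e_1,\dots,e_d)^2,
\]
so that $V_n$ is an increasing function of $U_n$.
\end{Prop}
\paragraph{proof}
By Lemma \ref{Lscalar}, $M\succ0$ and $\eta_b=1$ for every $b\ne0$. The case of equality in (\ref{etab}) shows that $\psi(x)=Mx$ and that every $b$ is an eigenvector of $\Gamma M$. So $\nabla g=\frac d2M$ is everywhere proportional to $\Gamma^{-1}=\nabla\log\det\Gamma$. The level sets of the determinant in the positive definite cone are connected. Hence $g(\Gamma)=\Lambda(\det\Gamma)$, where $\Lambda(x)=g(x^{1/d}I_d)$ is smooth on $(0,\infty)$ and bounded near $0$.

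For a fixed $x$, the vector $Mx=E\,\nabla_1h(x,\varepsilon_2,\dots,\varepsilon_d)$ is an expectation over only $d-1$ noise vectors. By (\ref{minor}), $\Delta_d$ annihilates the entries of $\nabla g$, so $\Delta_dg$ is constant. By (\ref{cayley}), $\Delta_d\det\Gamma$ is a non-zero constant. We can thus choose $c_1$ such that $\Lambda_0(x)=\Lambda(x)-c_1x$ satisfies $\Delta_d\,\Lambda_0(\det\Gamma)=0$.

With $x=\det\Gamma$ and $\vartheta=x\,d/dx$, we have
\[
x\,\Delta_d\,\Lambda_0(\det\Gamma)=\vartheta\Big(\vartheta+\frac12\Big)\cdots\Big(\vartheta+\frac{d-1}2\Big)\Lambda_0(x).
\]
For polynomials this is (\ref{cayley}). It extends to smooth functions because each side depends only on the derivatives of order at most $d$ at $x$. So $\Lambda_0$ solves an Euler equation, and is a combination of the functions $x^{-j/2}$, $0\le j<d$. Being bounded near $0$, it is a constant $c_0$. Finally $M\succ0$ gives $c_1>0$.

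For the last statement, let $h_0$ be the difference of the two sides. By Lemma \ref{Lpoly}, $h_0$ has mean zero under every law $\sum_{i=1}^ds_i(\delta_{e_i}+\delta_{-e_i})/2$. This mean is a homogeneous polynomial in $s$ which vanishes on the simplex, hence everywhere. Its coefficient of $s_1\cdots s_d$ is $d!\,h_0(e_1,\dots,e_d)$. $\blacksquare$

\subsection{Approximate efficiency}
If an arbitrarily small loss is accepted and $\Gamma$ is bounded below, the order required no longer grows with $d$ or with $\kappa$.

\begin{Prop}\label{P3}
For every $d$ and every $\alpha>0$, there is a cost of order $3$ such that $\eff(h)\ge1-\alpha^2/4$ for every MLP and every Gaussian noise with $\Gamma\succeq I_d$.
\end{Prop}
\paragraph{proof}
For $\xi\in\mathbb R^d$ and $s\in[0,1]$, put $c_s(e)=\cos(\sqrt s\,\xi^Te)$. Let $\dot c_s$ be its derivative in $s$, so that $\dot c_0(e)=-(\xi^Te)^2/2$. Define
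\[
h_\xi(e_1,e_2,e_3)=c_1(e_1)+\int_0^1\big(\dot c_0(e_3)\,c_s(e_1)-\dot c_s(e_1)\big)\,c_{1-s}(e_2)\,ds .
\]
With $\lambda=\xi^T\Gamma\xi/2$, we have $Ec_s(\varepsilon)=e^{-\lambda s}$ and $E\dot c_s(\varepsilon)=-\lambda e^{-\lambda s}$. Therefore
\begin{align*}
E\,h_\xi(x,\varepsilon_2,\varepsilon_3)&=c_1(x)-\int_0^1\frac d{ds}\Big(c_s(x)e^{-\lambda(1-s)}\Big)ds=e^{-\lambda},\\
E\,h_\xi(\varepsilon_1,x,\varepsilon_3)&=e^{-\lambda},\\
E\,h_\xi(\varepsilon_1,\varepsilon_2,x)&=e^{-\lambda}\big(1+\lambda-(\xi^Tx)^2/2\big).
\end{align*}
Let $h$ be the symmetrization of $-\int_{\mathbb R^d}h_\xi\,e^{-\alpha\|\xi\|^2/2}d\xi$. The function $h_\xi$ and each of its derivatives in $(e_1,e_2,e_3)$ are bounded by polynomials in $\|\xi\|$ and the $\|e_i\|$, so $h$ is a kernel of order $3$. It is even in each argument, hence $\chi\equiv0$. The three identities give
\[
\rho(x)=\rho(0)+\frac16\int_{\mathbb R^d}(\xi^Tx)^2e^{-\xi^T(\Gamma+\alpha I_d)\xi/2}d\xi
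=\rho(0)+\frac{(2\pi)^{d/2}\,x^T(\Gamma+\alpha I_d)^{-1}x}{6\det(\Gamma+\alpha I_d)^{1/2}} .
\]
So $\psi(x)=Mx$, where $M$ is a positive multiple of $(\Gamma+\alpha I_d)^{-1}$. The eigenvalues of $\Gamma(\Gamma+\alpha I_d)^{-1}$ lie in $[(1+\alpha)^{-1},1]$, and Lemma \ref{Lkant} applies with $\delta=\alpha/(2+\alpha)$. $\blacksquare$

\medskip
In particular, condition (\ref{R}) cannot be removed from Proposition \ref{Pcheb}. The number three cannot be lowered, even when $\Gamma$ is almost known.

\begin{Prop}\label{P2}
Let $d\ge3$ and let ${\cal O}$ be a non-empty open set of positive definite matrices. There is $\delta>0$ such that every cost of order at most $2$ has $\eff(h)\le1-\delta$ for some MLP with one hidden unit and some Gaussian noise with $\Gamma\in{\cal O}$.
\end{Prop}
\paragraph{proof}
A cost of order $1$ is also of order $2$. We may assume that ${\cal O}$ is a ball with center $\Gamma_*$, whose closure consists of positive definite matrices. If the statement is false, Lemma \ref{Lscalar} gives kernels $h_\nu$ of order $2$ such that $M\succ0$ and $\eta_b\ge1-1/\nu$ for all $b\ne0$ and all $\Gamma\in{\cal O}$. We omit the index $\nu$. All the terms $o(1)$ below refer to $\nu\to\infty$ and are uniform on ${\cal O}$.

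\emph{First step: $\psi$ is nearly a multiple of $\Gamma^{-1}x$.} Write $\psi(x)=Mx+r(x)$. Then $E(r(\varepsilon)\varepsilon^T)=0$, so $C=M\Gamma M+E(rr^T)$ and
\[
\Big(1-\frac1\nu\Big)\Big(b^TM\Gamma Mb+E(b^Tr)^2\Big)\le\frac{(b^TMb)^2}{b^T\Gamma^{-1}b}\le b^TM\Gamma Mb .
\]
Hence $E(rr^T)\preceq M\Gamma M/(\nu-1)$. Let $\lambda$ and $\lambda'$ be the extreme eigenvalues of $\Gamma^{1/2}M\Gamma^{1/2}$, and take for $\Gamma^{-1/2}b$ the sum of two corresponding orthonormal eigenvectors. We get $(\lambda+\lambda')^2\ge2(1-1/\nu)(\lambda^2+\lambda'^2)$, so $\lambda/\lambda'\to1$. With $c(\Gamma)=\tr(\Gamma M)/d$, this shows that
\begin{equation}\label{near}
\nabla g=M=c(\Gamma)\big(\Gamma^{-1}+o(1)\big),\qquad (E\|r(\varepsilon)\|^2)^{1/2}=o(1)\,c(\Gamma).
\end{equation}

\emph{Second step: a differential equation on lines of rank one.} For a unit vector $u$, put $D_i=(u^T\nabla_i)^2$ and $a_j=E(D_1^jh)=E(D_2^jh)$. By (\ref{near}), the ratio of $a_1=u^TMu$ to $c(\Gamma)$ stays between two positive constants. For $j=2,3$ we have $a_j=E\,(u^T\nabla)^{2j-1}(u^Tr)(\varepsilon)$. Gaussian integration by parts and the Cauchy--Schwarz inequality bound this by a constant times $(E\|r\|^2)^{1/2}$. So $a_2=o(1)a_1$ and $a_3=o(1)a_1$.

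Denote by a prime the derivative along the line $s\mapsto\Gamma+suu^T$. By (\ref{heat}), it acts under the expectation as $(D_1+D_2)/2$. Thus $g'=a_1$, and the identity
\[
(D_1+D_2)^3=3(D_1+D_2)(D_1^2+D_2^2)-2(D_1^3+D_2^3)
\]
gives $2a_1''=3a_2'-a_3$. With $y=a_1'-\frac32a_2$, this becomes
\[
a_1'=y+o(1)a_1,\qquad y'=o(1)a_1 .
\]
Fix $s_0>0$ such that the segment $|s|\le s_0$ lies in ${\cal O}$ for all $u$ and all $\Gamma$ in a neighborhood of $\Gamma_*$. On this segment, Gronwall's lemma gives
\[
a_1(s)=a_1(0)+s\,y(0)+o(1)\big(a_1(0)+|y(0)|\big).
\]
Since $a_1(\pm s_0)>0$, we have $|y(0)|\le(1+o(1))a_1(0)/s_0$. Therefore $a_1(s)/a_1(0)$ is within $o(1)$ of an affine function of $s$ with bounded coefficients. For large $\nu$, it lies in $[1/3,2]$ when $|s|\le s_0/2$.

\emph{Third step: passage to the limit.} Multiplying $h$ by a positive number and adding a constant, we arrange that $c(\Gamma_*)=1$ and $g(\Gamma_*)=0$. Choose unit vectors $u_i$ such that the $u_iu_i^T$ form a basis of the symmetric matrices. Every point of a small fixed box $\{\Gamma_*+\sum_is_iu_iu_i^T\}$ is reached from $\Gamma_*$ by $d(d+1)/2$ moves of the above kind. So, for large $\nu$, $c(\Gamma)$ stays between two positive constants on this box.

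By (\ref{near}) and Ascoli's theorem, a subsequence of the functions $g$ converges uniformly on the box to a function $g_\infty$. Again by (\ref{near}), $g_\infty$ is constant along every smooth curve on which $\det\Gamma$ is constant. So $g_\infty=\Lambda(\det\Gamma)$ near $\Gamma_*$, for some function $\Lambda$. By the second step, $g_\infty(\Gamma_*+su_1u_1^T)$ is, for small $s$, a strictly increasing polynomial of degree at most $2$. As $\det(\Gamma_*+su_1u_1^T)$ is affine and non-constant in $s$, we have near $\Gamma_*$
\[
g_\infty=c_0+c_1\det\Gamma+c_2(\det\Gamma)^2,\qquad(c_1,c_2)\ne(0,0).
\]
By (\ref{minor}), $\Delta_3g=0$ for every $\nu$, and this equation passes to the limit in the sense of distributions. But (\ref{cayley}) gives $\Delta_3g_\infty=(3c_1+15c_2\det\Gamma)\det\Gamma_{[3]}$, which vanishes on no open set. This is a contradiction. $\blacksquare$

\section{Conclusion}
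Among smooth costs which depend on the residuals alone, the determinant has the smallest order compatible with efficiency for every noise covariance. At that order it is, up to an affine change, the only efficient regression cost with a kernel even in each argument. Below order $d$, the best guarantee for regression costs over a known spectral interval is a Chebyshev extension of the Kantorovich bound, attained by the explicit cost (\ref{chebcost}). If the noise is known to be Gaussian with $\Gamma\succeq I_d$ and $d\ge3$, the smallest order which approaches full efficiency uniformly is three.

Two quantities are not determined here: the best efficiency at order $2$ for Gaussian noise, and the best guarantee of regression costs for a fixed MLP with $m<d<q(m+1)$. Our statements also concern local minimizers. We have not studied the global minimizer of the cost of Proposition \ref{P3}, nor that of (\ref{chebcost}) for even $m$.

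\begin{footnotesize}
\begin{thebibliography}{99}
\bibitem{BACS} D.~W. Berry, G. Ahokas, R. Cleve and B.~C. Sanders, Efficient quantum algorithms for simulating sparse Hamiltonians, \emph{Comm. Math. Phys.}, 270, 2007.
\bibitem{BW} P. Bloomfield and G.~S. Watson, The inefficiency of least squares, \emph{Biometrika}, 62, 1975.
\bibitem{BD} G.~E.~P. Box and N.~R. Draper, The Bayesian estimation of common parameters from several responses, \emph{Biometrika}, 52, 1965.
\bibitem{CSS} S. Caracciolo, A.~D. Sokal and A. Sportiello, Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians, \emph{Adv. Appl. Math.}, 50, 2013.
\bibitem{CFMW} S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner, Multi-observation elicitation, \emph{Proc. COLT}, 2017.
\bibitem{DFZ} T. Dimitriadis, T. Fissler and J. Ziegel, The efficiency gap, arXiv:2010.14146.
\bibitem{EP} D. Erdogmus and J.~C. Principe, An error-entropy minimization algorithm for supervised training of nonlinear adaptive systems, \emph{IEEE Trans. Signal Process.}, 50, 2002.
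\bibitem{FMMW} R. Frongillo, N.~A. Mehta, T. Morgan and B. Waggoner, Multi-observation regression, arXiv:1802.09680.
\bibitem{Fuk} K. Fukumizu, A regularity condition of the information matrix of a multilayer perceptron network, \emph{Neural Networks}, 9, 1996.
\bibitem{GMT} C. Gouri\'eroux, A. Monfort and A. Trognon, Pseudo maximum likelihood methods: theory, \emph{Econometrica}, 52, 1984.
\bibitem{Gr} A. Greenbaum, Comparison of splittings used with the conjugate gradient algorithm, \emph{Numer. Math.}, 33, 1979.
\bibitem{Hal} P.~R. Halmos, The theory of unbiased estimation, \emph{Ann. Math. Statist.}, 17, 1946.
\bibitem{Hoe} W. Hoeffding, A class of statistics with asymptotically normal distribution, \emph{Ann. Math. Statist.}, 19, 1948.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd edition, Cambridge University Press, 2013.
\bibitem{Kn} M. Knott, On the minimum efficiency of least squares, \emph{Biometrika}, 62, 1975.
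\bibitem{LR} E.~L. Lehmann and J.~P. Romano, \emph{Testing Statistical Hypotheses}, 3rd edition, Springer, 2005.
\bibitem{MS} A. Montanaro and C. Shao, Quantum and classical query complexities of functions of matrices, arXiv:2311.06999.
\bibitem{R1} J. Rynkiewicz, Efficient estimation of multidimensional regression model with multilayer perceptron, arXiv:0802.3142.
\bibitem{R2} J. Rynkiewicz, Estimation and test for multidimensional regression models, arXiv:0802.2676.
\bibitem{vdV} H.~R. van der Vaart, A note on Wilks' internal scatter, \emph{Ann. Math. Statist.}, 36, 1965.
\end{thebibliography}
\end{footnotesize}
\end{document}
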